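# A SHORT PROOF OF POSTERIOR CONSISTENCY IN SELECTION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a selection model, a draw from a parametric density is recorded with a probability given by an unknown nondecreasing weight function. Lee (2001) showed that a Dirichlet process prior on this function, or a mixture of such priors, gives a weakly consistent posterior. We give a short proof, in which the marginal likelihood is bounded below by placing one atom of the process to the left of the data. The proof treats continuous and discrete observations together and needs fewer assumptions.

*Key words and phrases:* Dirichlet process, marginal likelihood, posterior consistency, selection model, stick-breaking.

## 1. Introduction

Suppose that a value $x$, drawn from a density $f(x|\theta)$, is recorded only with probability $w(x)$, where $w$ is nondecreasing and unknown. Data of this kind occur in meta-analysis, aerial surveys and oil exploration; see Lee (2001) for references. Once scaled to have supremum one, $w$ can be modeled as a distribution function, and Lee and Berger (1999) gave it a Dirichlet process prior.

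Lee (2001) proved that the resulting posterior is weakly consistent. That proof, the only one we know of, uses twelve lemmas. Most of them serve to show that Kullback-Leibler neighborhoods of the true density have positive prior mass, separately for continuous and discrete data. A theorem of Barron (1988) on varying priors then deals with the unknown number of unrecorded values. The main difficulty is to control an integral of $\log w$ near the left end of the sample space, where the random function $w$ tends to zero.

In this paper we avoid that integral. Apart from a normalizing constant, the likelihood involves $w$ only at the observations, and a single atom of $w$ to the left of the smallest observation keeps all these values away from zero. The prior probability of such an atom decays more slowly than any exponential in the sample size, which is enough for consistency. The unknown number of unrecorded values is handled by one application of Jensen's inequality.

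Several ingredients are borrowed. The separate treatment of the numerator and denominator of the posterior, by tests and by Fatou's lemma, is due to Schwartz (1965); see also Ghosh and Ramamoorthi (2003, Chapter 4). Absorbing the sampling plan into a factor depending on the sample size, and comparing this factor with a negative binomial sum, are ideas of Lee (2001). Prescribing finitely many atoms and weights is a standard way to study the support of a discrete random measure (e.g., Bissiri and Ongaro (2014)). For monotone densities, the usual Kullback-Leibler condition has been bypassed in a related spirit by Salomond (2014), who truncates at an extreme quantile, and by Martin (2019), who lets the prior depend on the data.

## 2. Notation and Models

### 2.1. The model

The sample space $\mathcal X$ is either $(a,\infty)$ with $-\infty\le a<\infty$, or $\{a,a+1,\ldots\}$ with $a$ an integer. Accordingly, $\nu$ is Lebesgue or counting measure. The $\nu$-densities $f(x|\theta)$ are jointly measurable and have support $\mathcal X$, and $\theta$ ranges over an open set $\Theta$ in a Euclidean space. The weight function belongs to the set $\mathcal W$ of distribution functions of probability measures on $\mathcal X$. The chance that a draw is recorded, and the density of a recorded value, are

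$$
v(\theta,w)=\int w(x)f(x|\theta)\,d\nu(x)\in(0,1],\qquad f^w(x|\theta)=\frac{w(x)f(x|\theta)}{v(\theta,w)}.
$$

The true parameter is $(\theta_0,w_0)$. Write $v_0=v(\theta_0,w_0)$, and let $P_0$ be the distribution with density $f^{w_0}(\cdot|\theta_0)$.

### 2.2. Sampling plans

In an infinite sequence of independent draws, the recorded values $Y_1,Y_2,\ldots$ are independent and identically distributed (i.i.d.) with law $P_0$. The expectation $E_0$ and the abbreviation a.s. refer to this experiment. The data are $O=(Y_1,\ldots,Y_n)$, obtained from $N$ draws.

The *negative binomial plan* fixes $n$ and stops at the $n$th recorded value. The *binomial plan* fixes $N$, with true value $N_0$, so that $n$ is random. As in the proofs of Lee (2001), $N$ is not observed. The Appendix covers the case in which it is.

### 2.3. The prior distribution

Let $\theta$ have a proper prior $\pi$. Independently, let $w$ have the Dirichlet process prior $D_\alpha$ (Ferguson (1973)), where $\alpha$ is a finite nonzero measure on $\mathcal X$, or a mixture $\int D_{\alpha(\cdot|\eta)}\mu(d\eta)$, where $\mu$ is a probability measure. Denote the joint prior of $(\theta,w)$ by $\lambda$, and put $\alpha(t)=\alpha\{x\in\mathcal X:x\le t\}$. Under the binomial plan, $N\ge1$ has an independent prior proportional to $N^{-\gamma}$, with $\gamma\ge1$.

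Summing over $N$ and rescaling by factors free of $(\theta,w)$, we can write the posterior probability of $B\subset\Theta\times\mathcal W$ as

$$
\pi(B|O,n)=\frac{\int_B h_n(v(\theta,w))R_n(\theta,w)\,d\lambda}{\int h_n(v(\theta,w))R_n(\theta,w)\,d\lambda},\tag{1}
$$

where

$$
R_n(\theta,w)=\prod_{i=1}^n\frac{f^w(Y_i|\theta)}{f^{w_0}(Y_i|\theta_0)},\qquad
h_n(v)=\sum_{N=n}^\infty\Big(\frac nN\Big)^{\gamma}\binom Nn v^n(1-v)^{N-n}.
$$

Since $\frac nN\binom Nn=\binom{N-1}{n-1}$, the posterior under the negative binomial plan is (1) with $\gamma=1$, as noted by Bayarri and DeGroot (1990).

## 3. Main Results

We identify a set of distributions with the set of pairs $(\theta,w)$ for which $f^w(\cdot|\theta)$ belongs to it.

**Definition 1.** The posterior is *consistent at* $P_0$ if every weak neighborhood $U$ of $P_0$ satisfies $\pi(U|O,n)\to1$ a.s. Here $n\to\infty$ for the negative binomial plan and $N_0\to\infty$ for the binomial plan.

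**General Assumptions** (those of Lee (2001))

G1: The support of $\alpha$ is $\mathcal X$.

G2: Nonempty open subsets of $\Theta$ have positive $\pi$-probability.

G3: As $\theta\to\theta_0$,

$$
\int f(x|\theta_0)\Big|\log\frac{f(x|\theta)}{f(x|\theta_0)}\Big|\,d\nu(x)\to0
\quad\text{and}\quad
\int|f(x|\theta)-f(x|\theta_0)|\,d\nu(x)\to0.
$$

**Additional Assumption for** $\mathcal X=(a,\infty)$

L: $E_0|\log\alpha(Y_1)|<\infty$.

**Theorem 1.** *For $\mathcal X=(a,\infty)$ and $w\sim D_\alpha$, assumptions G1–G3 and L imply consistency at $P_0$.*

**Theorem 2.** *For $\mathcal X=\{a,a+1,\ldots\}$ and $w\sim D_\alpha$, assumptions G1–G3 imply consistency at $P_0$.*

**Theorem 3.** *The mixture prior $\int D_{\alpha(\cdot|\eta)}\mu(d\eta)$ gives consistency at $P_0$ whenever the assumptions of Theorem 1 or 2 hold with $\alpha=\alpha(\cdot|\eta)$ for all $\eta$ in a set $H$ with $\mu(H)>0$.*

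**Remark.** These statements contain Theorems 1–3 of Lee (2001). In the continuous case, that paper imposes three conditions on $w_0$ (C1–C3), which are not needed here, together with

$$
\text{C4:}\qquad\int f(x|\theta_0)\,\alpha(x)^{-2}\,dx<\infty.
$$

Condition C4 implies L, because $|\log\alpha(x)|\le\alpha(\mathcal X)+\alpha(x)^{-2}$ and $f^{w_0}(x|\theta_0)\le f(x|\theta_0)/v_0$. In the discrete case, that paper assumes $w_0(a)>0$ (D1), which is also not needed.

**Normal Example.** Let $f(\cdot|\theta)$ be normal with unknown mean and variance, let $\pi$ satisfy G2, and let $\alpha$ be a multiple of $N(m,b^2)$. Then G1 and G3 hold, and so does L, since $|\log\alpha(x)|=O(1+x^2)$. The posterior is therefore consistent for every $b>0$ and every $w_0$. Condition C4 would require $b^2$ to be at least twice the true variance.

**Poisson Example.** Let $f(\cdot|\theta)$ be Poisson, with a gamma prior on its mean and a geometric base measure on $\{0,1,\ldots\}$. Theorem 2 applies to every $w_0$. This includes zero-truncated sampling, which D1 excludes.

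## 4. Proofs of Results

We quote two classical results.

**Theorem 4.** (Sethuraman (1994)) *Let $Z_1,Z_2,\ldots$ have law $\alpha/\alpha(\mathcal X)$ and $V_1,V_2,\ldots$ have law $Beta(1,\alpha(\mathcal X))$, all independent. Put $p_j=V_j\prod_{l<j}(1-V_l)$. Then $w(x)=\sum_jp_j1\{Z_j\le x\}$ has law $D_\alpha$.*

**Theorem 5.** (Hoeffding (1963)) *The average of $n$ i.i.d. variables with values in $[0,1]$ falls short of its mean by $d>0$ or more with probability at most $e^{-2nd^2}$.*

The first lemma is the only place where the Dirichlet process enters. It will be applied with $t$ equal to the smallest observation.

**Lemma 1.** *Assume G1 and let $0<\delta<1$. For $t\in\mathcal X$, put*

$$
W_t=\{w:\ w(x)\ge(1-\delta)w_0(x)\text{ for all }x\ge t,\ \text{ and }\ |v(\theta_0,w)-v_0|\le\delta\}.
$$

*There is a constant $c>0$, not depending on $t$, such that $D_\alpha(W_t)\ge c\,\alpha(t)$.*

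**Proof.** Fix an integer $k\ge3/\delta$. For $1\le j<k$, let

$$
q_j=\min\{x\in\mathcal X:w_0(x)\ge j/k\},\qquad
I_j=\Big\{z\in\mathcal X: z\le q_j,\ \int_{[z,q_j)}f(x|\theta_0)\,d\nu(x)<\frac1k\Big\}.
$$

The set $I_j$ contains $q_j$, and in the continuous case it contains an open interval, so $\alpha(I_j)>0$ by G1. In the representation of Theorem 4, consider the event

$$
p_1,\ldots,p_k>\frac1{k+1},\qquad Z_j\in I_j\ \ (1\le j<k),\qquad Z_k\le t.\tag{2}
$$

The first requirement has positive probability, because $(V_1,\ldots,V_k)$ has a positive density on $(0,1)^k$, and this cube is mapped continuously onto $\{p_1,\ldots,p_k>0,\ p_1+\cdots+p_k<1\}$. By independence, (2) has probability $c\,\alpha(t)$, with $c>0$ free of $t$. It remains to show that (2) implies $w\in W_t$.

Let $s(x)=\#\{j<k:q_j\le x\}$ and $s^*(x)=\#\{j<k:Z_j\le x\}$. The definitions of $q_j$ and $I_j$ give

$$
kw_0-1\le s\le kw_0,\qquad s\le s^*,\qquad\int(s^*-s)f(\cdot|\theta_0)\,d\nu\le1.\tag{3}
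$$

Each of the first $k$ atoms has mass above $1/(k+1)$. Counting those at or below $x$ for a lower bound, and those above $x$ for an upper bound, we get

$$
s^*(x)+1\{x\ge t\}\le(k+1)w(x)\le s^*(x)+2.\tag{4}
$$

For $x\ge t$, (3) and (4) yield $(k+1)w(x)\ge kw_0(x)$, so $w(x)\ge(1-\delta)w_0(x)$. Integrating (4) against $f(\cdot|\theta_0)$ and using (3) yields

$$
kv_0-1\le(k+1)v(\theta_0,w)\le kv_0+3,
$$

so $|v(\theta_0,w)-v_0|\le3/(k+1)\le\delta$. ∎

**Lemma 2.** *For $n\ge1$ and $0<v\le1$, we have $v^{\gamma-1}\le h_n(v)\le1$.*

**Proof.** Let $T$ be the number of Bernoulli($v$) trials needed for $n$ successes. The identity $\frac nN\binom Nn=\binom{N-1}{n-1}$ shows that $h_n(v)=E[(T/n)^{1-\gamma}]$. The upper bound holds because $T\ge n$. The lower bound is Jensen's inequality, since $x^{1-\gamma}$ is convex and $E[T/n]=1/v$. ∎

**Proof of Theorems 1–3.** In the discrete case L follows from G1, since $0<\alpha(\{a\})\le\alpha(x)\le\alpha(\mathcal X)$. A single Dirichlet process is a mixture with degenerate $\mu$. We may thus assume that the prior is a mixture, with G1 and L holding for all $\eta\in H$, where $\mu(H)>0$.

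Under the binomial plan, $n\to\infty$ a.s. as $N_0\to\infty$. For both plans it therefore suffices to study (1) along $n=1,2,\ldots$. Denote its denominator by $M_n$.

*Step 1. For every $\epsilon>0$, $e^{n\epsilon}M_n\to\infty$ a.s.*

Choose $0<\delta<v_0/4$ with $(1-\delta)v_0/(v_0+2\delta)\ge e^{-\epsilon/2}$. By G3 and the bound $f^{w_0}(\cdot|\theta_0)\le f(\cdot|\theta_0)/v_0$, there is an open neighborhood $\Theta_0$ of $\theta_0$ on which

$$
\int|f(x|\theta)-f(x|\theta_0)|\,d\nu(x)\le\delta,\qquad
E_0\Big|\log\frac{f(Y_1|\theta)}{f(Y_1|\theta_0)}\Big|<\frac\epsilon2.\tag{5}
$$

Fix $\theta\in\Theta_0$ and $\eta\in H$. Write $\alpha=\alpha(\cdot|\eta)$ and $t_n=\min_{i\le n}Y_i$. Every $w\in W_{t_n}$ satisfies $|v(\theta,w)-v_0|\le2\delta$ and $w(Y_i)\ge(1-\delta)w_0(Y_i)$ for all $i\le n$. For such $w$, Lemma 2 and the choice of $\delta$ give

$$
h_n(v(\theta,w))\ge(v_0/2)^{\gamma-1},\qquad
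R_n(\theta,w)\ge e^{-n\epsilon/2}\prod_{i=1}^n\frac{f(Y_i|\theta)}{f(Y_i|\theta_0)}.\tag{6}
$$

By Lemma 1, there is then a constant $c'>0$, free of $n$ and of the data, such that

$$
e^{n\epsilon}\int h_n(v(\theta,w))R_n(\theta,w)\,D_\alpha(dw)\ \ge\ c'\exp\Big\{\frac{n\epsilon}2+\log\alpha(t_n)+\sum_{i=1}^n\log\frac{f(Y_i|\theta)}{f(Y_i|\theta_0)}\Big\}.\tag{7}
$$

By L and the strong law of large numbers, $n^{-1}\log\alpha(Y_n)\to0$ a.s. Hence

$$
|\log\alpha(t_n)|\le\max_{i\le n}|\log\alpha(Y_i)|=o(n)\quad\text{a.s.}
$$

The strong law and (5) now show that both sides of (7) tend to infinity a.s.

By Fubini's theorem, with probability one the left side of (7) tends to infinity for $(\pi\times\mu)$-almost every $(\theta,\eta)\in\Theta_0\times H$. This set has positive measure by G2. Integrating over it and applying Fatou's lemma proves Step 1.

*Step 2. Let $g:\mathcal X\to[0,1]$ be continuous, let $d>0$, and put*

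$$
B=\Big\{(\theta,w):\int g(x)f^w(x|\theta)\,d\nu(x)\ge E_0g(Y_1)+2d\Big\}.
$$

*Then $e^{nd^2}\int_BR_n\,d\lambda\to0$ a.s.*

Let $C_n$ be the event $n^{-1}\sum_{i\le n}g(Y_i)\le E_0g(Y_1)+d$. For $(\theta,w)\in B$, the expectation $E_0[1_{C_n}R_n(\theta,w)]$ is at most the probability of $C_n$ under i.i.d. sampling from $f^w(\cdot|\theta)$. By Theorem 5, this is at most $e^{-2nd^2}$. The series

$$
\sum_n e^{nd^2}1_{C_n}\int_BR_n\,d\lambda
$$

therefore has finite expectation, so its terms tend to zero a.s. By the strong law, $C_n$ occurs for all large $n$ a.s., which proves Step 2.

Since $h_n\le1$, Step 2 and Step 1 with $\epsilon=d^2$ give

$$
\pi(B|O,n)\le\frac{e^{nd^2}\int_BR_n\,d\lambda}{e^{nd^2}M_n}\to0\quad\text{a.s.}
$$

Every weak neighborhood $U$ of $P_0$ contains a set $\{P:|\int g_l\,dP-\int g_l\,dP_0|<2d,\ l=1,\ldots,r\}$, with $d>0$ and continuous $g_l:\mathcal X\to[0,1]$. The complement of $U$ is thus covered by the $2r$ sets $B$ formed from the functions $g_l$ and $1-g_l$. Hence $\pi(U|O,n)\to1$ a.s. ∎

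## Appendix

**The case of observed $N$.** Theorems 1–3 remain true if $N$ is observed. Under either plan, $\hat v=n/N\to v_0$ a.s., and the posterior is (1) with $h_n$ replaced by

$$
h(v)=\frac{v^n(1-v)^{N-n}}{\hat v^n(1-\hat v)^{N-n}}\le1\qquad(0^0=1).
$$

If $v_0=1$, then $N=n$ a.s. and $n^{-1}\log h(v)=\log v$. If $v_0<1$, then

$$
\frac1n\log h(v)=\log\frac v{\hat v}+\frac{1-\hat v}{\hat v}\log\frac{1-v}{1-\hat v},
$$

which tends to zero as $(v,\hat v)\to(v_0,v_0)$. In either case, $\delta$ in Step 1 can be chosen so small that, a.s. for all large samples, $h(v)\ge e^{-n\epsilon}$ whenever $|v-v_0|\le2\delta$. Using this in place of the first bound in (6), Step 1 gives $e^{2n\epsilon}M_n\to\infty$ a.s. Step 2 does not involve $h$, and the choice $\epsilon=d^2/2$ completes the proof.
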